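\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newcommand{\1}{{\bf 1}}
\newcommand{\al}{\alpha}
\newcommand{\ga}{\gamma}
\newcommand{\si}{\sigma}
\newcommand{\ep}{\epsilon}
\newcommand{\E}{{\mathbf E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cC}{{\cal C}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cR}{{\cal R}}
\newcommand{\Var}{{\rm Var}}
\newenvironment{proof}[1][Proof]{\medskip\noindent{\bf #1:} }{\hfill$\square$\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\thispagestyle{empty}
\begin{center}
{\Large\bf The storage capacity of the diluted perceptron}
\end{center}
\begin{center}
Claude\\
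Autonomous unpublished manuscript
\end{center}

\vspace{1cm}

\begin{abstract}
We determine the storage capacity of the Ising perceptron with $N$ spins whose Gaussian patterns have $\ga$ nonzero entries on average, for every $1\le\ga\le N$. Storage fails either at the capacity of the fully connected model, or exactly when two patterns first impose opposite values on one spin. As a result, the Krauth--M\'ezard capacity survives dilution down to an explicit connectivity $\ga_c\sim\frac12\log N$ and no further, and we find the limit law in the critical window. The proof rests on a universality theorem for hard constraints that remains valid at bounded connectivity. It also shows that the satisfiability threshold of random majority constraints on $K$ literals tends to the Krauth--M\'ezard constant as $K\to\infty$.
\end{abstract}

\newpage

\section{Introduction}

The fully connected Ising perceptron is by now well understood. Krauth and M\'ezard \cite{KM} predicted that $N$ binary spins can store $\al_*N$ random patterns, for an explicit constant $\al_*\approx0.833$. The lower bound was proved by Ding and Sun \cite{DS} and the upper bound by Huang \cite{Hu}, each under a numerical condition. The threshold is sharp \cite{Xu,NS}, and a computer-assisted verification of the two conditions is given in \cite{Sh}. The free energy at positive temperature has been computed in \cite{O1}.

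\vspace{0.3cm}

Much less is known when each pattern involves only a few spins. We study the diluted model of M\'arquez-Carreras, Rovira and Tindel \cite{MRT}. Let $\Sigma_N=\{-1,1\}^N$ and $1\le\ga\le N$, and define the patterns
\begin{equation}\label{model}
a_k=\ga^{-1/2}\,\big(g_{i,k}\,\ga_{i,k}\big)_{i\le N},\qquad k\ge1,
\end{equation}
where the $g_{i,k}$ are standard Gaussian, the $\ga_{i,k}$ are Bernoulli with parameter $\ga/N$, and all these variables are independent. A configuration $\si\in\Sigma_N$ \emph{stores} $a_k$ if $a_k\cdot\si\ge0$. The \emph{capacity} $\cC_N$ is the largest $M$ such that one configuration stores $a_1,\dots,a_M$. The choice $\ga=N$ gives the fully connected model, and the results quoted above say that
\begin{equation}\label{dense}
\cC_N/N\longrightarrow\al_*\quad\mbox{in probability, when }\ga=N.
\end{equation}

In \cite{MRT} the constraints are replaced by a Hamiltonian $\sum_{k\le\al N}u(a_k\cdot\si)$, which is analyzed for fixed $\ga$ and small $\al\|u\|_\infty$. The authors interpret this as a regime in which the capacity is not reached, but the capacity itself is left undetermined. Biswas, Chen and Sen \cite{BCS} treat general diluted models at high temperature or on subcritical graphs, and list the number of solutions of the diluted perceptron at general density as an open problem. The M\'ezard--Parisi formulas of \cite{O2,Pa} concern positive temperature and interactions with a convexity property, such as the even $p$-spin ones.

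Two kinds of comparison with dense models are known. Nakajima and Sun \cite{NS} proved that the capacity is universal among i.i.d.\ entries with a bounded subgaussian constant. For (\ref{model}), this requires $\ga$ to be of order $N$. Large degree comparisons in the style of \cite{DMS} reach bounded $\ga$, but their errors are proportional to $N$, so they cannot decide whether \emph{all} patterns are stored.

\vspace{0.3cm}

We now describe our results. Universality has an obvious obstruction. Call a pattern $a$ a \emph{dictator} if $|a_i|>\sum_{j\ne i}|a_j|$ for some $i$. Storing it amounts to fixing $\si_i={\rm sign}(a_i)$. Two dictators form a \emph{conflict} if they fix the same spin to opposite values. Let $\rho=\rho(N,\ga)$ be the probability that $a_1$ is a dictator, and let $T_N$ be the first $M$ such that $a_1,\dots,a_M$ contain a conflict. We prove that there is no other obstruction: for every sequence $\ga=\ga_N$,
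$$
\cC_N=(1+o(1))\min(\al_*N,\,T_N)\quad\mbox{in probability}.
$$
The paper is organized as follows.
\begin{itemize}
\item
In Section \ref{soft} we replace the half-line $[0,\infty)$ by any finite union of intervals, and we charge a penalty $\beta$ for each error. We show that, as long as the free energy is positive, $\beta$ can be raised to a power of $\ga$ at almost no cost. This leaves a fraction of errors smaller than $\ga^{-40}$, uniformly in $N$.
\item
In Section \ref{ground} we remove these errors. Let $\ga$ exceed a constant. Below the dense capacity, the least number of errors is determined by a subfamily of at most $\ga^{-30}N$ patterns, and the entropy of the ground states is close to the dense entropy. Above the dense capacity, a positive fraction of errors is unavoidable (Theorem \ref{tground}). In particular, the threshold for random majority constraints on $K$ literals, for which bounds were given in \cite{WE}, tends to $\al_*$ as $K\to\infty$. We also obtain the sharp constant in the discrepancy of sparse random sign matrices.
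\item
In Section \ref{cap} we return to (\ref{model}). We prove the hitting time statement above, and we find an explicit
$$
\ga_c(N)=\tfrac12\log N+\tfrac32(2\pi)^{-1/3}(\log N)^{2/3}+O\big((\log N)^{1/3}\big)
$$
such that, if $\ga_N-\ga_c(N)\to x\in[-\infty,\infty]$, then
$$
P(\cC_N\ge\al N)\longrightarrow
\begin{cases}\exp\big(-\frac14\al^2e^{-2x}\big),&0<\al<\al_*,\\ 0,&\al>\al_*.\end{cases}
$$
For fixed large $\ga$ and $\al<\al_*$, the least number of errors among $\al N$ patterns is $\frac14\al^2\rho^2N(1+O(1/\ga))$.
\end{itemize}

The truncated logarithm and the cavity estimate of Section \ref{soft} go back to Talagrand \cite{T99}. The use of blocks to reach an interval, and the comparison of truncated free energies, are adapted from \cite{BNSX,NS}. The closure argument of Section \ref{ground} is of the type used by \L uczak \cite{Lu} for graph colorings. The new point in the method is that the cavity estimate holds for sparse patterns over a range growing like a power of $\ga$. This is what lets the spin glass argument and the combinatorial one meet. We do not compute the threshold for majority constraints at a fixed $K$, only its limit. Sections \ref{soft} and \ref{ground} use (\ref{dense}) only to name a constant; see also Remark \ref{rnum}.

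\section{Soft constraints}\label{soft}

In this section and the next, $I\ne\R$ is a nonempty finite union of closed intervals of positive length, and $\si$ stores $a$ if $a\cdot\si\in I$. Fix $x_0\in\R$ and $\omega\in(0,1]$ with $[x_0-2\omega,x_0+2\omega]\subset I$, and set
$$
J=[x_0-\omega,x_0+\omega],\qquad I_\eta=\{x;\ [x-\eta,x+\eta]\subset I\},\quad 0\le\eta\le\omega.
$$
Thus $J\subset I_\eta\subset I_0=I$. The letters $L,c$ denote positive constants that may change from line to line. They may depend on $I$ and on parameters such as $\al,\delta,\ep$, but never on $N$, $M$, $\ga$ or the law of the patterns.

\begin{definition}
Let $1\le\ga\le N$ and $b=\ga^{-1/4}$. A vector $a\in\R^N$ is \emph{$\ga$-regular} if $\|a\|_\infty\le b$ and $|\,\|a\|_2-1|\le b$. A law on $\R^N$ is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. It is \emph{$\ga$-regular} if it is symmetric and carried by $\ga$-regular vectors.
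\end{definition}

A \emph{soft model} is given by $\ga$, by i.i.d.\ patterns with a $\ga$-regular law, and by numbers $\eta\in[0,\omega]$ and $\beta\in[0,\ga^{1/4}]$. For such a model we set $u=-\beta\1_{\R\setminus I_\eta}$ and
$$
V(\si)=\#\{k\le M;\ a_k\cdot\si\notin I_\eta\},\qquad
Z=\sum_{\si\in\Sigma_N}e^{-\beta V(\si)}=\sum_{\si\in\Sigma_N}\exp\sum_{k\le M}u(a_k\cdot\si).
$$
Gibbs averages are denoted by $\langle\cdot\rangle$, and we write $\log_\delta Z=\max(\log Z,\delta N)$. The aim of this section is the following result.

\begin{theorem}\label{tsoft}
Let $\al,\delta,\ep>0$. There exist $\eta_0\in(0,\omega]$ and $\beta_0,\ga_0,L$ such that the following holds for all $M\le\al N$ and all soft models with $\ga\ge\ga_0$.
\begin{enumerate}
\item[(i)] $\Var(\log_\delta Z)\le LN$.
\item[(ii)] If two such models, possibly with different values of $\ga$, both satisfy $\eta\le\eta_0$ and $\beta\ge\beta_0$, then their values of $\E\log_\delta Z$ differ by at most $\ep N$.
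\item[(iii)] If $\beta=\ga^{1/4}$, then $P\big(Z>e^{\delta N},\ \langle V\rangle>\ga^{-40}N\big)\le LN^{-1/2}$.
\end{enumerate}
\end{theorem}

We need three lemmas. In all of them, $\varepsilon=(\varepsilon_j)$ is a sequence of independent uniform signs.

\begin{lemma}\label{lbern}
Let $r>0$. There exist $c_1,c,L>0$ with the following property. Let $\tau\ge1$ be an integer, and let $y^l$, $l\le2^\tau$, be vectors with $\|y^l\|_2^2\le2$, $\|y^l\|_\infty^2\le r/\tau$, and $\|y^l-y^{l'}\|_2^2\ge r$ for $l\ne l'$. Then
$$
P\Big(c_1\sqrt\tau\le\max_l\,\varepsilon\cdot y^l\le3\sqrt\tau\Big)\ge1-Le^{-c\tau}.
$$
\end{lemma}

\begin{proof}
The upper bound fails with probability at most $2^\tau e^{-9\tau/4}$. For the lower bound we use two results of Talagrand on Bernoulli processes (see \cite[Chapter 5]{T14}). First, if $n$ vectors are at mutual distances at least $d$ and have entries bounded by $d'$, then $\E\max_l\varepsilon\cdot y^l\ge c\min(d\sqrt{\log n},d^2/d')$ for a universal $c$. Here this gives $\E\max_l\varepsilon\cdot y^l\ge c\sqrt{r\tau}$. Second, the maximum deviates from its mean by more than $x$ with probability at most $L\exp(-cx^2/\max_l\|y^l\|_2^2)$. The lemma follows.
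\end{proof}

If $a$ has a symmetric law, then given the decreasing rearrangement $v$ of $(|a_i|)$ we can write, jointly for all $\si$,
\begin{equation}\label{repr}
a\cdot\si=\sum_{j\le N}\varepsilon_jv_j\si_{\pi(j)},
\end{equation}
where $\pi$ is a uniform permutation independent of $\varepsilon$. The next lemma says that a new pattern is unlikely to exclude almost all the mass of a measure with small atoms.

\begin{lemma}\label{lcav}
For every $\delta>0$ there exists $L$ with the following property. Let $\ga\ge L$, let $a$ have a $\ga$-regular law, and let $G$ be a probability measure on $\Sigma_N$ whose atoms are at most $e^{-\delta N}$. Then
$$
P\big(G\{\si;\ a\cdot\si\in J\}\le e^{-t}\big)\le Le^{-\sqrt t/L},\qquad0\le t\le\ga^{1/4}.
$$
\end{lemma}

\begin{proof}
We may assume that $t$ exceeds a large constant, and we condition on $v$ in (\ref{repr}). Choose $r\in(0,1/2)$ such that Hamming balls of radius $rN$ have at most $e^{\delta N/2}$ points. For an integer $\tau$, set
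$$
m=\lceil9\tau/\omega^2\rceil,\qquad n=2^{(\tau+2)m},
$$
and take the largest $\tau$ for which $n\le e^t$. Then $\tau\ge c\sqrt t$, $m\tau\le2t$ and $m\le L\sqrt t$. Since $t\le\ga^{1/4}$ and $b^2=\ga^{-1/2}$, we get
\begin{equation}\label{param}
m\tau b^2\le2\ga^{-1/4},\qquad mb^2\le L\ga^{-3/8}.
\end{equation}
Let $\si^1,\dots,\si^n$ be independent samples from $G$, independent of $a$, and let $f=G\{a\cdot\si\in J\}$. Since $(1-1/n)^n\ge1/4$,
\begin{equation}\label{none}
P(f\le e^{-t})\le4\E(1-f)^n=4P\big(a\cdot\si^l\notin J\mbox{ for all }l\le n\big).
\end{equation}

\noindent{\it Step 1: separation of the replicas.} By (\ref{param}) and $v_j^2\le b^2$, we can split $\{1,\dots,N\}$ into consecutive blocks $B_1,\dots,B_m$ with $\frac1{2m}\le\sum_{j\in B_h}v_j^2\le\frac2m$. Let $\Omega$ be the event that
$$
\sum_{j\in B_h}v_j^2\,\1\{\si^l_{\pi(j)}\ne\si^{l'}_{\pi(j)}\}\ge\frac r{4m}\qquad\mbox{for all }h\le m\mbox{ and }l\ne l'.
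$$
Two replicas are at distance less than $rN$ with probability at most $e^{-\delta N/2}$. Otherwise, given the replicas, the sum above is the sum of a sample drawn without replacement from numbers in $[0,b^2]$, and its mean is at least $r/(2m)$. Chernoff's bound applies to such samples \cite{Ho}. Using (\ref{param}), $n\le\exp(\ga^{1/4})$ and $N\ge\ga$, we obtain for large $\ga$
$$
P(\Omega^c)\le n^2e^{-\delta N/2}+n^2m\exp\Big(-\frac r{16mb^2}\Big)\le e^{-t}.
$$
On $\Omega$, for each $h$, any $2^\tau$ of the vectors $(\sqrt m\,v_j\si^l_{\pi(j)})_{j\in B_h}$ satisfy the assumptions of Lemma \ref{lbern}. So do their opposites.

\medskip\noindent{\it Step 2: steering a replica into $J$.} Fix $\pi$ and the replicas so that $\Omega$ holds. We reveal the signs $\varepsilon_j$ block by block, and follow the partial sums in (\ref{repr}). After $h$ blocks we keep $2^{(\tau+2)(m-h)}$ replicas, selected as follows.

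Before block $h$, at least half of the replicas kept so far have their partial sums on the same side of $x_0$. Divide half of the kept replicas, all on this side, into groups of size $2^\tau$. Call a group successful if block $h$ moves one of its members in the direction of $x_0$ by an amount in $[c_1\sqrt{\tau/m},3\sqrt{\tau/m}]$. By Lemma \ref{lbern} and Markov's inequality, with conditional probability at least $1-2Le^{-c\tau}$, at least half of the groups are successful. We then keep one such member from each of half of the groups. This divides the number of replicas by $2^{\tau+2}$, as required.

Every move has length at most $3\sqrt{\tau/m}\le\omega$. Hence, after $h$ blocks, the replicas we keep are within $\max(|x_0|-hc_1\sqrt{\tau/m},\,\omega)$ of $x_0$. As $t$ is large, $c_1\sqrt{\tau m}\ge|x_0|$, so the last replica ends in $J$. The right-hand side of (\ref{none}) is therefore at most $4e^{-t}+8mLe^{-c\tau}$, which proves the lemma.
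\end{proof}

\begin{lemma}\label{lclt}
Fix $n$. For $\si^1,\dots,\si^n\in\Sigma_N$, let $(X_l)_{l\le n}$ be a centered Gaussian vector with covariance $R_{l,l'}=\si^l\cdot\si^{l'}/N$, and let $a$ have a $\ga$-regular law. The total variation distance between the laws of $(\1_{I_\eta}(a\cdot\si^l))_{l\le n}$ and $(\1_I(X_l))_{l\le n}$ tends to $0$ as $\ga\to\infty$ and $\eta\to0$, uniformly in $N$, in the law of $a$ and in the $\si^l$.
\end{lemma}

\begin{proof}
By compactness, it is enough to consider a sequence along which $R$ converges to some $R^\infty$. Fix $\zeta\in\R^n$ and set $z_i=\sum_l\zeta_l\si_i^l$. By (\ref{repr}), the characteristic function of $(a\cdot\si^l)_{l\le n}$ at $\zeta$ is
$$
\E\prod_j\cos(v_jz_{\pi(j)})=\E\exp\Big(-\frac12\sum_jv_j^2z_{\pi(j)}^2\Big)+O(b^2).
$$
Given $v$, the sum in the exponent has mean $\|v\|_2^2\,\zeta\cdot R\zeta$ and variance $O(\sum_jv_j^4)=O(b^2)$. Thus $(a\cdot\si^l)$ and $(X_l)$ both converge in law to $N(0,R^\infty)$. The marginals of this law are standard Gaussian, and $I\setminus I_\eta$ lies within distance $\eta$ of the finite set $\partial I$. The claim follows.
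\end{proof}

\begin{proof}[Proof of Theorem \ref{tsoft}]
Fix $k\le M$. Let $Z^-$ and $\langle\cdot\rangle_-$ refer to the system without pattern $k$, and let $P_k$ and $\E_k$ act on $a_k$ only. Set
$$
\Lambda=(\log Z^--\delta N)_+,\qquad Y=-\log\big\langle e^{u(a_k\cdot\si)}\big\rangle_-\in[0,\beta].
$$
Then we have the cavity formula
\begin{equation}\label{cavity}
\log_\delta Z=\log_\delta Z^--\min(Y,\Lambda).
\end{equation}
All Boltzmann weights are at most $1$. Hence, when $\Lambda>0$, the atoms of the measure $\langle\cdot\rangle_-$ are at most $e^{-\delta N}$. Since $e^u\ge\1_J$ and $Y\le\ga^{1/4}$, Lemma \ref{lcav} gives
\begin{equation}\label{tail}
P_k(Y>t)\le Le^{-\sqrt t/L}\qquad\mbox{for all }t\ge0,\mbox{ when }\Lambda>0.
\end{equation}
In particular $\E\min(Y,\Lambda)^2\le L$, and (i) follows from the Efron--Stein inequality.

To prove (ii), we pass from one model to the other by changing one factor $e^{u(a_k\cdot\si)}$ at a time. Relations (\ref{cavity}) and (\ref{tail}) remain true for the intermediate systems. It is thus enough to show that, when $\Lambda>0$, the two values of $\E_k\min(Y,\Lambda)$ differ by at most $\ep/\al$.

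For $A>0$, the function $\psi(x)=\min(-\log x,\Lambda,A)$ on $[0,1]$ takes values in $[0,A]$ and is $e^A$-Lipschitz. By (\ref{tail}), we can choose $A$ so that $\E_k\min(Y,\Lambda)$ is within $\ep/(8\al)$ of $\E_k\psi(\langle e^{u(a_k\cdot\si)}\rangle_-)$. Using $n$ replicas, we have
$$
\Big|\psi\big(\langle e^{u(a_k\cdot\si)}\rangle_-\big)-\Big\langle\psi\Big(\frac1n\sum_{l\le n}\1_{I_\eta}(a_k\cdot\si^l)\Big)\Big\rangle_-\Big|\le e^A\big(n^{-1/2}+e^{-\beta}\big).
$$
Choose $n$ and $\beta_0$ to make this at most $\ep/(8\al)$. Then choose $\eta_0$ and $\ga_0$ by Lemma \ref{lclt}. We find that $\E_k\min(Y,\Lambda)$ is within $\ep/(2\al)$ of $\langle\E_X\psi(\frac1n\sum_l\1_I(X_l))\rangle_-$. This last quantity does not depend on the model used for factor $k$, and (ii) follows.

For (iii) we let the penalty vary, and set $W(\beta')=\1\{Z(\beta')>e^{\delta N}\}\langle V\rangle_{\beta'}$. With $f=\langle\1_J(a_k\cdot\si)\rangle_-$, we have
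$$
\big\langle\1\{a_k\cdot\si\notin I_\eta\}\big\rangle_{\beta'}\le\min(1,e^{-\beta'}/f)\le e^{-\beta'/2}+\1\{f\le e^{-\beta'/2}\}.
$$
Since $Z\le Z^-$, Lemma \ref{lcav} yields $\E W(\beta-1)\le LN\exp(-c\ga^{1/8})$. The function $W$ is nonincreasing, so
$$
W(\beta)\le D:=\log_\delta Z(\beta-1)-\log_\delta Z(\beta)=\int_{\beta-1}^\beta W(\beta')\,d\beta'\le W(\beta-1).
$$
Thus $\E D\le LN\exp(-c\ga^{1/8})\le\frac12\ga^{-40}N$ for large $\ga$, and $\Var(D)\le LN$ by (i). The inequalities of Markov and Chebyshev give
$$
P(D>\ga^{-40}N)\le L\min\big(\ga^{40}e^{-c\ga^{1/8}},\ \ga^{80}/N\big).
$$
Bounding the minimum by the geometric mean proves (iii).
\end{proof}

\section{Study of the ground states}\label{ground}

We now pass to hard constraints, and allow a small proportion of irregular patterns. Let $K(a)$ be the size of the support of $a$.

\begin{definition}
Let $1\le\ga\le N$. A law on $\R^N$ is \emph{$\ga$-admissible} if it is symmetric and
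$$
\E e^{K(a)/\ga}\le9,\qquad P(a\mbox{ is not $\ga$-regular})\le\ga^{-100}.
$$
\end{definition}

Here are the main examples. Let the support contain each site independently with probability $\ga/N$, or let it be a uniform set of exactly $\ga$ sites. Let the entries on the support be $\ga^{-1/2}$ times i.i.d.\ symmetric variables with variance $1$ and finite moments of all orders. Then $\E e^{K(a)/\ga}\le e^{e-1}<9$ for all $\ga\ge1$. For each $j\ge2$ we have $P(\|a\|_\infty>b)\le L_j\ga^{1-j/4}$, and $\E|\,\|a\|_2^2-1|^j\le L_j\ga^{-j/2}$ by Rosenthal's inequality. So these laws, and (\ref{model}) in particular, are admissible once $\ga$ exceeds a constant.

For $S\subset\{1,\dots,M\}$, let $\cE(S)$ be the least number of patterns of $S$ that a configuration can fail to store. Write $e_M(\si)=\#\{k\le M;\ a_k\cdot\si\notin I\}$ and $\cE_M=\min_\si e_M(\si)$, and let $\cN_M$ be the number of minimizers.

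Our reference is the \emph{dense model}, that is, (\ref{model}) with $\ga=N$. Let $\cN^*_M$ be the number of configurations that store its first $M$ patterns, and define
$$
\al_-=\sup\big\{\al;\ P(\cN^*_{\lfloor\al N\rfloor}>0)\to1\big\},\qquad
\al_+=\inf\big\{\al;\ P(\cN^*_{\lfloor\al N\rfloor}>0)\to0\big\},
$$
$$
{\sf s}_N(\al)=\frac1N\E\log\max\big(\cN^*_{\lfloor\al N\rfloor},1\big).
$$
In this section, \emph{with high probability} means with probability tending to $1$ as $N\to\infty$, uniformly over $\ga\in[\ga_0,N]$ and over all $\ga$-admissible laws. In particular, $\ga$ may be fixed.

\begin{theorem}\label{tground}
Let $\al>0$ and $M=\lfloor\al N\rfloor$.
\begin{enumerate}
\item[(i)] If $\al<\al_-$ and $\ep>0$, there exists $\ga_0$ such that the following holds with high probability. There is a set $S\subset\{1,\dots,M\}$ such that
\begin{equation}\label{local}
|S|\le\ga^{-30}N,\qquad\cE(S')=\cE(S'\cap S)\quad\mbox{for all }S'\subset\{1,\dots,M\},
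\end{equation}
and moreover $|N^{-1}\log\cN_M-{\sf s}_N(\al)|\le\ep$.
\item[(ii)] If $\al>\al_+$, there exist $c>0$ and $\ga_0$ such that $\cE_M\ge cN$ with high probability.
\end{enumerate}
\end{theorem}

We first show that small families of patterns overlap very little. Let ${\rm supp}(S)$ be the union of the supports of the $a_k$, $k\in S$, and set
$$
\Delta(S)=\sum_{k\in S}K(a_k)-|{\rm supp}(S)|.
$$
Suppose that the supports are independent and uniform given their sizes $K_k$. We claim that, for every integer $d\ge1$,
\begin{equation}\label{overlap}
P\big(\Delta(S)\ge d\ \big|\ (K_k)\big)\le\Big(\frac{8d\ga^2}N\Big)^d\prod_{k\in S}e^{K_k/(2\ga)}.
\end{equation}
Indeed, reveal the $n=\sum_{k\in S}K_k$ elements of the supports one at a time. Each falls on a site already seen with conditional probability at most $n/N$, and $\Delta(S)$ counts these events. The probability in (\ref{overlap}) is therefore at most $(n^2/N)^d/d!$. It remains to use $n^{2d}\le(2d)!\,(2\ga)^{2d}e^{n/(2\ga)}$ and $(2d)!/d!\le(2d)^d$.

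\begin{lemma}\label{lexp}
Let $M\le\al N$. If $\ga_0$ is large enough, then with high probability every nonempty $S\subset\{1,\dots,M\}$ with $|S|\le\ga^{-8}N$ satisfies $\Delta(S)<\frac32|S|$.
\end{lemma}

\begin{proof}
Apply (\ref{overlap}) with $d=\lceil3s/2\rceil\le2s$, and note that $\E e^{K(a)/(2\ga)}\le3$. The probability that some set of size $s\le\ga^{-8}N$ fails is at most
$$
\Big(\frac{3eM}s\Big)^s\Big(\frac{16s\ga^2}N\Big)^{3s/2}\le\Big(L\ga^3\sqrt{s/N}\Big)^s\le\big(L(s/N)^{1/8}\big)^s.
$$
Since $L(s/N)^{1/8}\le L/\ga\le1/4$, the sum over $s$ is $O(N^{-1/8})$.
\end{proof}

The next lemma isolates the errors of a configuration from the rest of the system.

\begin{lemma}\label{lrepair}
Let $M\le\al N$ and $\eta\in(0,\omega]$. If $\ga_0$ is large enough, the following holds with high probability for all $\si\in\Sigma_N$. Suppose that
$$
S_0=\{k\le M;\ a_k\mbox{ is not $\ga$-regular, or }a_k\cdot\si\notin I_\eta\}
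$$
has at most $3\ga^{-40}N$ elements. Then there is a set $S\supset S_0$, with $|S|\le\ga^{-30}N$ and $|{\rm supp}(S)|\le N/\ga$, such that every configuration equal to $\si$ outside ${\rm supp}(S)$ stores all the patterns outside $S$.
\end{lemma}

\begin{proof}
We work on the event of Lemma \ref{lexp}. By Chebyshev's inequality we may also assume that $\sum_{k\le M}e^{K(a_k)/(2\ga)}\le4\al N$.

Start from $S=S_0$. As long as some pattern outside $S$ has at least three sites in ${\rm supp}(S)$, add it to $S$. Each addition increases $\Delta(S)$ by at least $3$. After $|S_0|\ge1$ additions we would have $\Delta(S)\ge\frac32|S|$, which is excluded. So the process stops with $|S|\le2|S_0|\le\ga^{-30}N$.

A pattern $a_k$ outside the final set $S$ is regular, satisfies $a_k\cdot\si\in I_\eta$, and has at most two sites in ${\rm supp}(S)$. Changing these spins changes $a_k\cdot\si$ by at most $4\ga^{-1/4}\le\eta$, so the pattern remains stored. Finally, by the Cauchy--Schwarz inequality,
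$$
|{\rm supp}(S)|\le4\ga\sum_{k\in S}e^{K(a_k)/(4\ga)}\le4\ga\sqrt{4\al N|S|}\le N/\ga.
$$
\end{proof}

We can now compare all admissible laws with one deterministic quantity.

\begin{proposition}\label{pcomp}
Let $\al,\delta,\ep>0$ and $M=\lfloor\al N\rfloor$. For every large enough $\beta_0$, there exist $\ga_0$ and numbers $\Phi_N$, which depend neither on $\ga$ nor on the law of the patterns, such that with high probability:
\begin{enumerate}
\item[(a)] $\sum_\si e^{-\beta_0e_M(\si)}\le e^{\Phi_N+3\ep N}$;
\item[(b)] if $\Phi_N\ge(\delta+3\ep)N$, then (\ref{local}) holds for some $S$, and $\cN_M\ge e^{\Phi_N-3\ep N}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $\eta_0,\beta_0,\ga_0$ as in Theorem \ref{tsoft}, with $\ga_0\ge\beta_0^4$. We are free to increase $\beta_0$ and $\ga_0$. Let $\Phi_N=\E\log_\delta Z$ for the soft model with $\ga=N$, uniform patterns in $\{\pm N^{-1/2}\}^N$, $\eta=0$ and $\beta=\beta_0$.

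Given $\ga$-admissible patterns, replace each irregular one by an independent pattern conditioned to be regular. The new patterns are i.i.d.\ with a $\ga$-regular law. By Chebyshev's inequality, more than $\ga^{-40}N$ patterns are replaced with probability at most $L\ga^{-20}/N$. Consider the soft models built on the new patterns, with $(\eta,\beta)=(0,\beta_0)$ and with $(\eta,\beta)=(\eta_0,\ga^{1/4})$. By Theorem \ref{tsoft} (i) and (ii), with high probability both satisfy
$$
|\log_\delta Z-\Phi_N|\le2\ep N.
$$
In the first model $e_M\ge V-\ga^{-40}N$, and (a) follows when $\beta_0\ga_0^{-40}\le\ep$.

Suppose now that $\Phi_N\ge(\delta+3\ep)N$. In the second model we then have $Z\ge e^{\Phi_N-2\ep N}>e^{\delta N}$, and Theorem \ref{tsoft} (iii) gives $\langle V\rangle\le\ga^{-40}N$ with high probability. So the set $\{V\le2\ga^{-40}N\}$ has Gibbs measure at least $1/2$. As the weights are at most $1$, it contains at least $Z/2$ configurations.

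Lemma \ref{lrepair}, with $\eta=\eta_0$, applies to each such $\si$ and to the original patterns, and provides a set $S$. Given $S'$, replace the spins of $\si$ on ${\rm supp}(S)$ by those of a configuration that is optimal for $S'\cap S$. The result makes exactly $\cE(S'\cap S)$ errors on $S'$, which proves (\ref{local}). Taking $S'=\{1,\dots,M\}$, we see that $\si$ is within distance $N/\ga$ of a minimizer of $e_M$. For large $\ga_0$, a ball of radius $N/\ga$ has at most $\frac12e^{\ep N}$ points. Hence $\cN_M\ge Ze^{-\ep N}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tground}]
Let $p\in(0,1)$ be the standard Gaussian measure of $I$.

\medskip\noindent{\it Step 1: proof of (i).} Choose $\al'\in(\al,\al_-)$ and $\delta>0$ with $3\delta<(\al'-\al)\log(1/p)$, and set $M'=\lfloor\al'N\rfloor$. Given the first $M$ dense patterns, the mean of $\cN^*_{M'}$ is $p^{M'-M}\cN^*_M$. Since $P(\cN^*_{M'}\ge1)\to1$, Markov's inequality gives
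\begin{equation}\label{many}
P\big(\cN^*_M>e^{3\delta N}\big)\to1.
\end{equation}
Apply Proposition \ref{pcomp} with $\ep'=\min(\delta/3,\ep/9)$ in place of $\ep$. The dense model is admissible, so (a) and (\ref{many}) imply that $\Phi_N\ge(3\delta-3\ep')N\ge(\delta+3\ep')N$ for large $N$. Therefore (b) applies to every admissible law, and (\ref{local}) holds.

In particular $\cE_M\le\ga^{-30}N$, so that (a) and (b) give $|\log\cN_M-\Phi_N|\le4\ep'N$ when $\ga_0$ is large. In the dense model $\cN_M=\cN_M^*$ with probability tending to $1$, and $\cN^*_M\le2^N$. Hence $|{\sf s}_N(\al)-\Phi_N/N|\le5\ep'$ for large $N$, which completes the proof of (i).

\medskip\noindent{\it Step 2: proof of (ii).} Choose $\al'\in(\al_+,\al)$, and set $M'=\lfloor\al'N\rfloor$, $q=(1+p)/2$ and $\delta=\frac19(\al-\al')\log(1/q)$. Apply Proposition \ref{pcomp} at density $\al'$, with $\ep=\delta$.

We have $\Phi_N<4\delta N$ for all large $N$. Otherwise (b) would apply to the dense model along a subsequence. There $|S|\le N^{-29}$ forces $S=\emptyset$ and $\cE_{M'}=0$, which contradicts $\al'>\al_+$. So (a) shows that, for every admissible law, $\sum_\si e^{-\beta_0e_{M'}(\si)}\le e^{7\delta N}$ with high probability.

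By Lemma \ref{lclt} with $n=1$, we have $P(a\cdot\si\in I)+e^{-\beta_0}\le q$ for all $\si$, provided $\beta_0$ and $\ga_0$ are large. Each further pattern thus multiplies the conditional mean of the sum by at most $q$. By Markov's inequality, $\sum_\si e^{-\beta_0e_M(\si)}\le e^{-\delta N}$ with high probability. It follows that $\cE_M\ge\delta N/\beta_0$.
\end{proof}

When the nonzero entries all have the same size, there are no small obstructions.

\begin{corollary}\label{cpm}
Let the entries on the support be independent and uniform in $\{\pm\ga^{-1/2}\}$. Assume either that the support is a uniform set of exactly $\ga$ sites, or that it contains each site independently with probability $\ga/N$ and $0$ is an interior point of $I$. For each $\al\notin[\al_-,\al_+]$ there exists $\ga_0$ such that, with high probability, $\lfloor\al N\rfloor$ patterns can be stored if $\al<\al_-$, and cannot be stored if $\al>\al_+$.
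\end{corollary}

\begin{proof}
By Theorem \ref{tground}, we only need to show that every set $S$ with $|S|\le\ga^{-30}N$ can be stored. If each pattern of $S$ shared at least three sites with the others, we would have $\Delta(S)\ge\frac32|S|$. So, by Lemma \ref{lexp}, some pattern $a$ shares at most two sites. We store the other patterns by induction on $|S|$, and then choose the remaining spins of $a$. In the first case these spins move $a\cdot\si$ in steps of $2\ga^{-1/2}$ over a range containing $[4-\sqrt\ga,\sqrt\ga-4]$, so we can reach $J$. In the second case we can achieve $|a\cdot\si|\le2\ga^{-1/2}$.
\end{proof}

\begin{remark}\rm
Two cases of Corollary \ref{cpm} are explicit.

(1) Take $I=[0,\infty)$ and supports of odd size $K$. Each constraint then asks that a majority of $K$ random literals be true. By (\ref{dense}), for every $\ep>0$ and every fixed large $K$, such a formula with $\al N$ constraints is satisfiable with probability tending to $1$ if $\al\le\al_*-\ep$, and with probability tending to $0$ if $\al\ge\al_*+\ep$.

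(2) Take $I=[-\kappa,\kappa]$. It is known that $\al_-=\al_+=\log2/\log(1/p)$, where $p=P(|g|\le\kappa)$ and $g$ is standard Gaussian \cite{APZ,PX,ALS,Al}. Let $B$ be a $\lfloor\al N\rfloor\times N$ matrix with i.i.d.\ entries, equal to $1$ and to $-1$ with probability $\ga/(2N)$ each, and to $0$ otherwise. If $\ga\to\infty$, however slowly, then in probability
$$
\ga^{-1/2}\min_{\si\in\Sigma_N}\|B\si\|_\infty\longrightarrow\kappa_\al,\qquad\mbox{where }P(|g|\le\kappa_\al)=2^{-1/\al}.
$$
For sparse random set systems, which have no signs and are not covered here, bounds up to a constant factor are given in \cite{BM}.
\end{remark}

\section{Storage capacity}\label{cap}

We return to the patterns (\ref{model}) and to $I=[0,\infty)$, so that $\al_-=\al_+=\al_*$ by (\ref{dense}). Let $\cR$ be a positive random variable with $P(\cR>t)=e^{-t^2/4}$. Our main result is the following.

\begin{theorem}\label{thit}
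Let $\ga=\ga_N\in[1,N]$ be any sequence, and let $\al<\al_*<\al'$. Then
$$
P\Big(\min(\cC_N,\lfloor\al N\rfloor)=\min(T_N-1,\lfloor\al N\rfloor)\Big)\to1,\qquad P(\cC_N\ge\al'N)\to0.
$$
Moreover, $\rho\,T_N/\sqrt N$ converges in law to $\cR$.
\end{theorem}

To locate the transition, set
$$
w(\ga)=\Big(\frac{2\ga^2}\pi\Big)^{1/3},\qquad\varphi(\ga)=\ga-\frac32w(\ga)-\log\frac{w(\ga)}{e\sqrt3}.
$$
For large $N$, let $\ga_c(N)$ be the largest solution of $\varphi(\ga)=\frac12\log N$. It has the expansion given in the introduction.

\begin{corollary}\label{cwin}
If $\ga_N-\ga_c(N)\to x\in[-\infty,\infty]$, then $\cC_N/N$ converges in law to $\min(\al_*,e^x\cR)$. In particular, $\cC_N/N\to\al_*$ in probability if and only if $\ga_N-\ga_c(N)\to+\infty$. If $x=-\infty$, then $\rho\,\cC_N/\sqrt N$ converges in law to $\cR$.
\end{corollary}

For instance, $\cC_N$ is of order $\sqrt N$ when $\ga$ is fixed, and equals $N^{1/2+\lambda+o(1)}$ when $\ga=\lambda\log N$ with $0<\lambda<1/2$. At fixed $\ga$, the constant $\al_*$ still appears in the ground state energy. Let $\rho_\ga=\lim_N\rho(N,\ga)$.

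\begin{theorem}\label{tfixed}
Let $0<\al<\al_*$. There exist $\ga_0$ and $L$ such that, for each fixed $\ga\ge\ga_0$, with probability tending to $1$,
$$
\Big|\frac{\cE_{\lfloor\al N\rfloor}}N-\frac{\al^2\rho_\ga^2}4\Big|\le\frac{L\rho_\ga^2}\ga.
$$
Moreover, $\rho_\ga\sim e^{-\varphi(\ga)}$ as $\ga\to\infty$.
\end{theorem}

Thus the energy per spin is $e^{-2\ga+o(\ga)}$ below $\al_*$. Above $\al_*$ it is bounded below uniformly in large $\ga$, by Theorem \ref{tground} (ii).

\vspace{0.3cm}

In view of (\ref{local}), it remains to understand small families of patterns. Call $S$ an \emph{obstruction} if it cannot be stored but all its proper subsets can. Let $O(M,s_0)$ be the number of obstructions $S\subset\{1,\dots,M\}$ with $|S|\le s_0$ that are not conflicts.

\begin{lemma}\label{lobs}
\begin{enumerate}
\item[(i)] If $\ga$ exceeds a constant and $M\le N$, then
$$
\E\,O(M,\ga^{-30}N)\le\frac L\ga\Big(1+\frac{M^2\rho^2}N\Big).
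$$
\item[(ii)] If $\ga$ stays bounded and $M/\sqrt N$ stays bounded, then $\E\,O(M,M)\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Say that $a$ has type $1$ if it is a dictator. Say that it has type $2$ if it is not a dictator, but two of its entries carry more than half of $\|a\|_1$. Otherwise it has type $3$. Let $\rho_2$ be the probability of type $2$. A regular pattern satisfies $\|a\|_1\ge\|a\|_2^2/b\ge4b$ for large $\ga$, so it has type $3$. Hence $\rho,\rho_2\le\ga^{-100}$ in case (i).

Replace each dictator by the vector that keeps only its dominant entry. This does not change the constraint. Given the types and the sizes of the new supports, these supports are independent and uniform, so (\ref{overlap}) still applies. By the Cauchy--Schwarz inequality, the expectation of $e^{K(a)/(2\ga)}$ restricted to type $1$, $2$ or $3$ is at most $3\rho$, $3\sqrt{\rho_2}$ or $3$, respectively.

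Let $S$ be an obstruction of size $s$, with $s_j$ patterns of type $j$. A single pattern can always be stored, so $s\ge2$. By minimality, $S$ cannot be split into two parts with disjoint supports, so $\Delta(S)\ge s-1$. Next, a pattern $a$ of type $j$ in $S$ shares at least $j$ sites with the other patterns of $S$. If not, we could store the others and then set $\si_i={\rm sign}(a_i)$ on the unshared sites, which carry at least half of $\|a\|_1$. A site lying in $n\ge2$ supports contributes $n-1\ge n/2$ to $\Delta(S)$. Therefore
$$
\Delta(S)\ge d:=\max\Big(s-1,\ \Big\lceil s+\frac{s_3-s_1}2\Big\rceil\Big).
$$
Note that $d\le2s$. Put
$$
y=\frac{16s\ga^2}N,\qquad\lambda=\frac{144e\ga^2M}N,\qquad\theta=\max\Big(\rho,\ \sqrt{\rho_2},\ 4\ga\sqrt{s_0/N}\Big).
$$
In both cases of the lemma, $\sqrt y\le\theta\le1$ for $s\le s_0$ and $N$ large. There are at most $(3eM/s)^s$ ways to choose $S$ and the types of its patterns. By (\ref{overlap}), the expected number of obstructions of size $s$ that are not conflicts is at most
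$$
\Big(\frac{9eM}s\Big)^s\max\ \rho^{s_1}\rho_2^{s_2/2}y^d=\lambda^s\max\ \rho^{s_1}\rho_2^{s_2/2}y^{d-s}.
$$
The maximum is over all $(s_1,s_2,s_3)$ with sum $s$, except $(2,0,0)$, since an obstruction made of two dictators is a conflict.

If $s_1\le s_3+1$, then $d-s\ge(s_3-s_1)_+/2$. The term in the maximum is then at most $\theta^{s_2+\max(s_1,s_3)}\le\theta^{s/2}$. If $s_1\ge s_3+2$, then $s\ge3$ and $d=s-1$. The term is then at most $N\rho^2\theta^{s_1-2+s_2}\le N\rho^2\theta^{(s-2)/2}$. Summing over $s$, we obtain
$$
\E\,O(M,s_0)\le\sum_{s\ge2}(\lambda\sqrt\theta)^s+N\rho^2\lambda^2\sum_{s\ge3}(\lambda\sqrt\theta)^{s-2}.
$$
In case (i), $\theta\le4\ga^{-14}$, so $\lambda\sqrt\theta\le L\ga^{-5}$, while $N\rho^2\lambda^2=L\ga^4M^2\rho^2/N$. In case (ii), $\lambda=O(N^{-1/2})$. Both claims follow.
\end{proof}

We also need the size of $\rho$.

\begin{lemma}\label{lrho}
As $\ga\to\infty$ with $\ga\le\log N$, we have $\rho\sim e^{-\varphi(\ga)}$. The limit $\rho_\ga$ exists and has the same asymptotics. Finally, $N\rho^2\to0$ as $N\to\infty$, uniformly in $\ga\in[\log N,N]$.
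\end{lemma}

\begin{proof}
Let $q_n=P(|g|>|g_1|+\dots+|g_n|)$ for independent standard Gaussian variables. Summing over the position of the dominant entry gives
\begin{equation}\label{rho}
\rho=\ga\sum_{n\ge0}P\big({\rm Bin}(N-1,\ga/N)=n\big)\,q_n.
\end{equation}
Let $U$ be uniform on the simplex $\{x\in\R_+^n;\ \sum x_i\le1\}$, and independent of $g$. Then
$$
q_n=\frac{(2/\pi)^{n/2}}{n!}\,\E\Big[|g|^n\exp\big(-g^2\|U\|_2^2/2\big)\Big].
$$
Under the weight $|g|^n$, the variable $g^2$ has a $\chi^2$ law with $n+1$ degrees of freedom, so $g^2/n\to1$ in probability. Also $n\|U\|_2^2\to2$ in probability. Hence
$$
q_n\sim e^{-1}(2/\pi)^{n/2}\,\frac{\E|g|^n}{n!},
$$
and in particular $q_n\le L\,100^{-n}$. Inserting this bound in (\ref{rho}) gives $\rho\le L\ga e^{-0.9\ga}$ for large $N$, which proves the last claim.

Let now $\ga\le\log N$. The terms of (\ref{rho}) with $n>N^{1/3}$ are negligible compared with the term $n=0$. For $n\le N^{1/3}$, the binomial probabilities are uniformly equivalent to the Poisson ones. So $\rho\sim\rho_\ga=\ga e^{-\ga}\sum_n\ga^nq_n/n!$ as $N\to\infty$.

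As $\ga\to\infty$, any fixed number of terms of this series is negligible. Write $w=w(\ga)$, so that $\ga\sqrt{2/\pi}=w^{3/2}$. Then
$$
\rho_\ga\sim\ga e^{-\ga-1}\,\E\sum_{n\ge0}\frac{(w^{3/2}|g|)^n}{(n!)^2}.
$$
Recall that $\sum_nz^n/(n!)^2\sim e^{2\sqrt z}/(4\pi\sqrt z)^{1/2}$ as $z\to\infty$. The function $t\mapsto2w^{3/4}\sqrt t-t^2/2$ attains its maximum $3w/2$ at $t=\sqrt w$, with second derivative $-3/2$. By Laplace's method, the expectation above is equivalent to $(2/(3\pi w))^{1/2}e^{3w/2}$. This gives $\rho_\ga\sim\frac w{e\sqrt3}e^{-\ga+3w/2}=e^{-\varphi(\ga)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thit}]
Successive dictators carry independent labels, uniform among the $2N$ pairs formed by a site and a sign. Two given labels conflict with probability $1/(2N)$. As in the birthday problem, the number of conflicts among the first $\lfloor t\sqrt N\rfloor$ dictators converges to a Poisson variable with mean $t^2/4$. So the number $D$ of dictators needed to produce a conflict satisfies $D/\sqrt N\to\cR$ in law. Given $D$, the time $T_N$ is a sum of $D$ independent geometric variables with mean $1/\rho$. Hence $\rho T_N/D\to1$ in probability, and the last assertion follows.

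For the other two assertions we may pass to a subsequence, and assume that $\ga_N$ either is bounded or tends to infinity. Fix $A>0$ and set
$$
M=\min\big(\lfloor\al N\rfloor,\lfloor A\sqrt N/\rho\rfloor\big).
$$
Note that $M\le N$, since $\al_*<1$. We claim that, with probability tending to $1$, every subset of $\{1,\dots,M\}$ that contains no conflict can be stored.

If $\ga_N$ is bounded, then $\rho\ge P(K(a)=1)$ is bounded away from $0$, and the claim follows from Lemma \ref{lobs} (ii). If $\ga_N\to\infty$, then Lemma \ref{lobs} (i) gives $\E\,O(M,\ga^{-30}N)\le L(1+A^2)/\ga\to0$. So the claim holds for subsets of size at most $\ga^{-30}N$, and (\ref{local}) extends it to all subsets.

The claim implies that $\min(\cC_N,M)=\min(T_N-1,M)$. If in addition $T_N\le\lfloor A\sqrt N/\rho\rfloor$, the same identity holds with $\lfloor\al N\rfloor$ in place of $M$. This additional event has probability tending to $1-e^{-A^2/4}$. Letting $A\to\infty$ proves the first assertion.

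The second assertion follows from Theorem \ref{tground} (ii) when $\ga_N\to\infty$. When $\ga_N$ is bounded, it holds because $\cC_N<T_N$ and $T_N/\sqrt N$ is tight.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cwin}]
We have $\varphi'(\ga)\to1$ as $\ga\to\infty$, and $\rho$ is bounded away from $0$ when $\ga$ is bounded. Lemma \ref{lrho} therefore gives $\sqrt N\rho\to e^{-x}$. Hence $T_N/N\to e^x\cR$ in law, and all the statements follow from Theorem \ref{thit}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tfixed}]
Let $M=\lfloor\al N\rfloor$. Let $n_i^+$ and $n_i^-$ be the numbers of dictators among $a_1,\dots,a_M$ that impose $\si_i=1$ and $\si_i=-1$, and set $Q=\sum_i\min(n_i^+,n_i^-)$. Clearly $\cE_M\ge Q$.

Conversely, remove $Q$ dictators so that no conflict is left, and remove one pattern from each obstruction counted by $O(M,\ga^{-30}N)$. When (\ref{local}) holds, the remaining family can be stored. By Theorem \ref{tground} (i) and the bound $\cE_M\le M$, we get
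$$
\E Q\le\E\cE_M\le\E Q+\E\,O(M,\ga^{-30}N)+o(N).
$$
The pair $(n_1^+,n_1^-)$ converges in law, with bounded second moments, to a pair of independent Poisson variables with mean $\al\rho_\ga/2$. Therefore
$$
\lim_{N\to\infty}\frac{\E Q}N=\frac{\al^2\rho_\ga^2}4\,(1+O(\rho_\ga)),
$$
where $\rho_\ga\le\ga^{-100}$. By Lemma \ref{lobs} (i), the obstructions contribute at most $L\rho_\ga^2/\ga+o(1)$ to $\E\cE_M/N$. Finally, changing one pattern changes $\cE_M$ by at most $1$, so $\Var(\cE_M)\le M$. Together with Lemma \ref{lrho}, this proves the theorem.
\end{proof}

\begin{remark}\label{rnum}\rm
The verification in \cite{Sh} enters only through the identity $\al_-=\al_+=\al_*$. Without it, the proofs above establish Theorems \ref{thit} and \ref{tfixed} for all $\al<\al_-$ and $\al'>\al_+$, since $\al_+\le1$ by the first moment bound.
\end{remark}

\end{document}
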